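# Selecting the branches for an evolutionary tree by sampling. A short proof of the approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branches that biological data suggest for an evolutionary tree usually conflict. Fractional Character Compatibility asks for a tree on $n$ labels that is as similar as possible to $m$ candidate branches. Badger, Kearney, Li, Tsang and Jiang gave a polynomial time approximation scheme (PTAS) for this maximization problem when $m=\Theta(n)$, using a tree contraction algorithm and the approximation of smooth polynomial integer programs. This paper gives a short, self-contained proof of their theorem that holds for all $m$ and $n$. The algorithm is deterministic. For every choice of a constant number of candidate branches, it merges the labels that these branches do not separate and tries every tree on the merged labels. The analysis uses the left-to-right order of the leaves of an optimal tree and the variance of a sample mean.

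*Keywords:* Approximation; Character compatibility; Phylogeny; PTAS; Sampling

## 1. Introduction

A piece of evolutionary evidence, such as the presence or absence of a gene, often divides a set of species in two. Each such division is a candidate for a branch of their evolutionary tree. Since the evidence is noisy, there is seldom a tree that contains every candidate, and one looks for a tree that comes close to them overall.

Badger, Kearney, Li, Tsang and Jiang [3] formalized this task as *Fractional Character Compatibility* and showed it to be NP-hard. Their main theorem is that it has a *polynomial time approximation scheme* (*PTAS*): for each fixed $\epsilon>0$, a tree scoring at least $1-\epsilon$ times the optimum can be found in polynomial time. They assume that the number of candidates is proportional to the number of species.

This paper gives an elementary proof of that theorem. The proof invokes no earlier approximation result and needs no assumption on the number of candidates.

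## 2. Fitting a tree to branches: fractional compatibility

Let $S$ be a set of $n\geqslant 2$ labels. A *tree on $S$* is a rooted binary tree whose leaves are the elements of $S$. A *bipartition* $(A,B)$ is a partition of $S$ into two nonempty sets. Deleting an edge of a tree $T$ induces a bipartition of $S$, and we call both of its parts *sides* of $T$.

A tree inducing all the bipartitions in a given list can be found efficiently if it exists [9], but inducing as many as possible is NP-hard [6]. The criterion of [3] gives credit for near matches. The *similarity* of two bipartitions is

$$s\big((A,B),(C,D)\big)=\max\big\{|A\cap C|+|B\cap D|,\ |A\cap D|+|B\cap C|\big\}.$$

Write $s(T,(A,B))$ for the greatest similarity between $(A,B)$ and a bipartition induced by an edge of $T$. For a list $R$ of bipartitions, write $s(T,R)$ for the sum of $s(T,(A,B))$ over its members.

**Fractional Character Compatibility (FCC)**
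*Instance:* Bipartitions $R=((A_1,B_1),\ldots,(A_m,B_m))$ of $S$, with $m\geqslant1$.
*Problem:* Maximize $s(T,R)$ over all trees $T$ on $S$.

For example, the tree $((a,b),(c,(d,e)))$ does not induce $(\{a,b,d\},\{c,e\})$. It still scores 4 out of 5 on this bipartition, because the edge above $\{a,b\}$ misplaces only $d$. Nothing is lost by requiring nonempty parts, since the pair $(\emptyset,S)$ would score $n-1$ on every tree. A closely related minimization problem is studied in [4].

The PTAS of [3], which also appears in Tsang's thesis [11], is the only earlier one for **FCC** that we know. Its proof has two stages.

1. An optimal tree is contracted so that its leaves lie in a constant number of bins. The contraction algorithm is adapted from Jiang, Kearney and Li [10]. An induction bounds the number of bins, and a case analysis bounds the effect on each edge.
2. The assignment of labels to bins, and of bipartitions to edges, is written as a smooth quadratic integer program. This is approximated by the general method of Arora, Karger and Karpinski [2], which combines sampling, linear programming and randomized rounding. The resulting error bound is $\epsilon(m+n)^2$, while the optimum has order $mn$. This is why $m=\Theta(n)$ is assumed.

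We keep from [3] the plan of first reducing to constantly many positions and then placing the labels, as well as the observation that the optimum is at least $mn/2$. The first stage is replaced by cutting the leaf order into equal blocks, much as in the usual proof of the Glivenko–Cantelli theorem. In the second stage each label chooses its own position from a sample of the bipartitions, so there is no program to solve or round. Trying all small samples is a standard technique for dense problems [2,7,8]. The closest precedent for its use here is the scheme of Alon and Sudakov [1] for hypercube segmentation, in which a fixed number of binary vectors is fitted to the data.

Section 3 contains the algorithm and its complete analysis. Section 4 records some variants.

## 3. A sampling PTAS for FCC

Let $T_{\mathrm{OPT}}$ be an optimal tree for $R$, and put $\mathrm{OPT}=s(T_{\mathrm{OPT}},R)$. We show that a score of $(1-\epsilon)\mathrm{OPT}$ is reached by a tree of the following kind, where $t$ depends only on $\epsilon$.

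**Definition 3.1.** A *sample* of size $t$ is a sequence $Q=(i_1,\ldots,i_t)\in\{1,\ldots,m\}^t$. Two labels lie in the same *$Q$-class* if none of the bipartitions $(A_{i_j},B_{i_j})$ separates them. Fix an arbitrary tree on each class. A *$Q$-tree* is obtained from a rooted binary tree whose leaves are the classes by expanding each class into its fixed tree.

There are at most $2^t$ classes, so the number of $Q$-trees is bounded in terms of $t$ alone.

**Algorithm** *Sample-and-Merge*$(R,t)$.

1. For every sample $Q$ of size $t$, list all $Q$-trees.
2. Return a listed tree $T_{\mathrm{APX}}$ whose score $s(T_{\mathrm{APX}},R)$ is greatest.

Sections 3.1 and 3.2 prove that the list contains a good tree. The objects they derive from $T_{\mathrm{OPT}}$ belong to the analysis and are never computed.

### 3.1. Relocating the leaves of the optimal tree

For $X\subseteq S$ let

$$a_i(X)=|A_i\cap X|+|B_i\setminus X|.$$

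Then $s(T,(A_i,B_i))$ is the maximum of $a_i(X)$ over the sides $X$ of $T$. For each $i$, fix a side $C_i$ of $T_{\mathrm{OPT}}$ that attains this maximum for $T_{\mathrm{OPT}}$. Thus $\mathrm{OPT}=\sum_i a_i(C_i)$.

Think of a map $f\colon S\to S$ as moving each label $v$ to the position of the leaf $f(v)$ in $T_{\mathrm{OPT}}$. The side $C_i$ then becomes $f^{-1}(C_i)$, so we define

$$\operatorname{val}(f)=\sum_{i=1}^m a_i\big(f^{-1}(C_i)\big).$$

**Lemma 3.1.** *If $f\colon S\to S$ is constant on each $Q$-class, then some $Q$-tree $T$ has $s(T,R)\geqslant\operatorname{val}(f)$.*

**Proof.** In $T_{\mathrm{OPT}}$, replace each leaf $u\in f(S)$ by a rooted binary tree whose leaves are the classes that $f$ sends to $u$. Delete the subtrees that contain no class, suppress the vertices left with one child, and expand the classes. The result is a $Q$-tree $T$.

If $C$ is the set of leaves below a vertex of $T_{\mathrm{OPT}}$, then $f^{-1}(C)$, unless empty, is the set of leaves below a vertex of $T$. One of $C_i$ and $S\setminus C_i$ is such a set $C$. Hence $f^{-1}(C_i)$ is a side of $T$ unless it is $\emptyset$ or $S$. In those two cases a leaf edge does better, since $a_i(\{v\})>a_i(\emptyset)$ for $v\in A_i$, and $a_i(S\setminus\{v\})>a_i(S)$ for $v\in B_i$. Therefore $s(T,(A_i,B_i))\geqslant a_i(f^{-1}(C_i))$ for every $i$. □

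Little is lost by using only a few positions.

**Lemma 3.2.** *For each integer $k\geqslant1$ there is a map $g\colon S\to S$ with at most $k$ values such that $\operatorname{val}(g)\geqslant\mathrm{OPT}-2mn/k$.*

**Proof.** List the leaves of $T_{\mathrm{OPT}}$ from left to right. Cut the list into at most $k$ consecutive blocks of size at most $\lceil n/k\rceil$, and let $g$ send each label to the first label of its block.

One of $C_i$ and $S\setminus C_i$ is an interval of the list, so at most two blocks meet both sets. The sets $g^{-1}(C_i)$ and $C_i$ can differ only within these blocks, and they agree on the first label of each. They therefore differ in at most $2(\lceil n/k\rceil-1)\leqslant 2n/k$ labels. This gives $a_i(g^{-1}(C_i))\geqslant a_i(C_i)-2n/k$, and we sum over $i$. □

### 3.2. Placing the labels from a sample

With only $k$ positions to choose from, a small sample finds a good position for a typical label.

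**Lemma 3.3.** *Let $g\colon S\to S$ have at most $k$ values, and let $t\geqslant1$ be an integer. There are a sample $Q$ of size $t$ and a map $f\colon S\to S$, constant on each $Q$-class, such that*

$$\operatorname{val}(f)\geqslant\operatorname{val}(g)-mn\sqrt{k/t}.$$

**Proof.** For labels $v$ and $u$, put $h_i(v,u)=1$ if the statements $v\in A_i$ and $u\in C_i$ are both true or both false, and put $h_i(v,u)=0$ otherwise. Choose the entries of $Q=(i_1,\ldots,i_t)$ independently and uniformly at random, and let

$$H(v,u)=\frac1m\sum_{i=1}^m h_i(v,u),\qquad \widehat H(v,u)=\frac1t\sum_{j=1}^t h_{i_j}(v,u).$$

Every map $f\colon S\to S$ satisfies $a_i(f^{-1}(C_i))=\sum_v h_i(v,f(v))$, and so

$$\operatorname{val}(f)=m\sum_{v\in S}H\big(v,f(v)\big).\tag{1}$$

Let $U=g(S)$. Define $f(v)$ to be the $u\in U$ that maximizes $\widehat H(v,u)$, breaking ties by a fixed order on $U$. Since $h_i(v,u)$ depends on $v$ only through whether $v\in A_i$, the map $f$ is constant on each $Q$-class.

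Fix $v$, and write $\delta_u=\widehat H(v,u)-H(v,u)$. The number $\widehat H(v,u)$ is the average of $t$ independent 0–1 variables with mean $H(v,u)$, so $\mathbf E[\delta_u^2]\leqslant 1/(4t)$. Because $\widehat H(v,f(v))\geqslant\widehat H(v,g(v))$, we have

$$H\big(v,g(v)\big)-H\big(v,f(v)\big)\leqslant\delta_{f(v)}-\delta_{g(v)}\leqslant2\Big(\sum_{u\in U}\delta_u^2\Big)^{1/2}.$$

By concavity of the square root, the right side has expectation at most $2\sqrt{k/(4t)}=\sqrt{k/t}$. Summing over $v$ and using (1) gives

$$\mathbf E\big[\operatorname{val}(f)\big]\geqslant\operatorname{val}(g)-mn\sqrt{k/t}.\tag{2}$$

Some sample does at least as well as the expectation. □

### 3.3. The approximation guarantee

**Theorem 3.1.** *Fix $\epsilon>0$, and let $k=\lceil6/\epsilon\rceil$ and $t=k^3$. On every instance $R$ of **FCC**, Sample-and-Merge$(R,t)$ returns a tree with*

$$s(T_{\mathrm{APX}},R)\geqslant(1-\epsilon)\,s(T_{\mathrm{OPT}},R).$$

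*The algorithm is deterministic and runs in time $O(m^{t+1}n)$, where the implied constant depends only on $\epsilon$.*

**Proof.** Take $g$ from Lemma 3.2, and then $Q$ and $f$ from Lemma 3.3. The algorithm examines every $Q$-tree, so Lemma 3.1 gives

$$s(T_{\mathrm{APX}},R)\geqslant\operatorname{val}(f)\geqslant\operatorname{val}(g)-\frac{mn}{k}\geqslant\mathrm{OPT}-\frac{3mn}{k}.$$

Both $C_i$ and $S\setminus C_i$ are sides of $T_{\mathrm{OPT}}$, and $a_i(C_i)+a_i(S\setminus C_i)=n$. Hence $a_i(C_i)\geqslant n/2$ and $\mathrm{OPT}\geqslant mn/2$. The loss $3mn/k$ is therefore at most $(6/k)\mathrm{OPT}\leqslant\epsilon\,\mathrm{OPT}$.

There are $m^t$ samples. For each one, the classes are found in time $O(tn)$, and the number of $Q$-trees is bounded by a constant. A tree is built in time $O(n)$. It is scored in time $O(mn)$ by counting, for each $i$, the labels of $A_i$ and of $B_i$ below every vertex. □

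The case $m=\Theta(n)$ is the main theorem of [3] (Theorem 4.5 there).

## 4. Conclusions

The PTAS for **FCC** follows from one structural fact: there are $O(\epsilon^{-3})$ input bipartitions such that keeping together the labels they do not separate costs at most an $\epsilon$ fraction of the optimum. The same proof gives several variants, none of which is needed for Theorem 3.1. Running times below are for fixed $\epsilon$.

- *Weights.* The weighted problem mentioned in [3] is also covered. Give bipartition $i$ a rational weight $w_i\geqslant0$, with total $W>0$. Weight the sums over $i$ accordingly, replace the factor $m$ in the estimates and in the definition of $H$ by $W$, and draw index $i$ with probability $w_i/W$ in Lemma 3.3. The algorithm changes only in using the weighted score.

- *One random sample.* By (2), the best $Q$-tree for a single uniformly random sample has expected score at least $(1-\epsilon)\mathrm{OPT}$. It is found in time $O(mn)$.

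- *An exponent independent of $\epsilon$.* The variance bound needs only pairwise independence, so two-point sampling [5] applies to the unweighted problem. If $m\leqslant t$, the number of samples is already constant. Otherwise take a prime $p$ with $m\leqslant p\leqslant2m$, and add $p-m$ dummy indices that separate no labels and have $h_i=0$. Try only the $p^2$ samples $(x+y,x+2y,\ldots,x+ty)$ modulo $p$. For uniformly random $x$ and $y$ the entries are uniform and pairwise independent, so Lemma 3.3 holds with $p$ in place of $m$. The total loss is at most $4mn/k$. Taking $k=\lceil8/\epsilon\rceil$ gives a deterministic scheme with running time $O(m^3n)$.

- *Dependence on $\epsilon$.* Our bound on the number of $Q$-trees is doubly exponential in $t$, but fewer trees suffice. Number the elements of $U$ in their tie-breaking order. The number assigned to each label by $f$ is determined by $Q$ and the at most $kt$ bits recording whether $u\in C_{i_j}$. Given this assignment, the construction in Lemma 3.1 needs only the shape of $T_{\mathrm{OPT}}$ restricted to $U$. Trying all bits and shapes leaves $2^{O(kt)}=2^{O(\epsilon^{-4})}$ trees per sample. This is still far too many for practical use.
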